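# Proving the Transfer of Learning Trajectories via Rotations and Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weight update learned by one neural network is of little use to an independently initialized copy unless their hidden layers are first aligned. Experiments suggest that permutations or rotations of the neurons provide such an alignment, but the existing guarantee covers only the first gradient of a two-layer network. We prove transfer for any fixed depth and number of steps, with smooth activations in the feature-learning regime. For one task and accuracy $\varepsilon$, permutations suffice at width $\exp(\varepsilon^{-2+o(1)})$, whatever the input dimension $d$. Moreover, maps computed from the two initializations alone transfer the updates of all tasks simultaneously. Rotations achieve this at width $d^{\varepsilon^{-2+o(1)}}$, and permutations at width $\exp(d^{\varepsilon^{-2+o(1)}})$. These three exponents are optimal over our class of activations. In particular, the two families of maps are exponentially separated.

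## 1 INTRODUCTION AND RELATED WORK

The result of fine-tuning is often stored as a difference of weights, or *task vector* (Ilharco et al., 2023). This vector is tied to the network that produced it. When that network is replaced, one would like to carry the vector over without training again.

**Learning transfer.** Let two networks $A$ and $B$ be initialized independently and trained in the same way, and let $\Delta_t^A,\Delta_t^B$ be the changes in their weights after $t$ steps. Chijiwa (2024) hypothesized, as his Assumption (P), that one permutation of the neurons turns the successive updates of $A$ approximately into those of $B$. He proved this for the gradient at initialization of a wide two-layer ReLU network. For later steps and deeper networks his evidence is experimental.

**Task-independent maps.** Transfer is most useful if the alignment is computed once and then serves every task. Rinaldi et al. (2025) compute permutations from the two base models. Rinaldi et al. (2026) use orthogonal maps, obtained by Procrustes alignment of activations. We ask whether a single alignment can serve all tasks, and how the answer depends on the family of maps.

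**Prior theoretical results.** Neuron matching is standard in model merging (Singh and Jaggi, 2020; Ainsworth et al., 2023). Ferbach et al. (2024) bound its cost by Wasserstein rates for independent neurons, in an effective dimension smaller than the width, and deduce linear mode connectivity. Lemma 3.3(b) uses this reduction to optimal transport. Guth et al. (2024) deduce orthogonal alignment of activations from concentration of kernels, as we do in Lemma 3.3(a). For a fixed finite sequence of examples, the infinite-width limit of Yang and Hu (2021) can be used to obtain a qualitative matching. It gives no width bound and no uniformity over tasks. To our knowledge, neither a task-independent guarantee for deep training nor a width lower bound for transfer was known.

**Contributions.** The table gives our sufficient widths, where $k_\varepsilon=\varepsilon^{-2}\operatorname{polylog}(1/\varepsilon)$.

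| | One task | All tasks at once |
|---|---|---|
| Rotations | $k_\varepsilon^3$ | $d^{k_\varepsilon}$ |
| Permutations | $\exp(k_\varepsilon)$ | $\exp(d^{k_\varepsilon})$ |

- In Section 3, we reduce training to auxiliary runs that are Lipschitz in the initialization. We match their neurons without assuming independence.
- In Section 4, we prove Chijiwa's hypothesis in our model, at a width independent of the input dimension and the batch size.
- In Section 5, we show that aligning polynomially many fixed runs aligns every task. We then show that the exponent $k_\varepsilon$ is optimal up to logarithmic factors in the three entries where it is an exponent.

## 2 PRELIMINARIES AND NOTATIONS

**Notations.** We write $|\cdot|$ for the Euclidean norm. On a hidden layer $\mathbb R^n$ we use $\langle u,v\rangle=u^\top v/n$ and its norm $\|u\|$. A network with $L$ hidden layers has parameters $\theta=(W^1,\dots,W^L,a)$. On an input $x\in\mathbb R^d$ with $|x|\le1$, it computes
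$$z^1=W^1x,\qquad h^\ell=\sigma(z^\ell),\qquad z^{\ell+1}=W^{\ell+1}h^\ell,\qquad f(\theta,x)=\langle a,h^L\rangle .$$
The backward pass is
$$v^L=a,\qquad g^\ell=\sigma'(z^\ell)\odot v^\ell,\qquad v^{\ell-1}=(W^\ell)^\top g^\ell .$$

**Assumption 1.** The derivative $\sigma'$ exists and is bounded and Lipschitz.

This covers tanh, GELU, SiLU and softplus, but not ReLU.

We give the parameter space $\mathcal H$ the Hilbert norm
$$\|\theta\|^2=\tfrac1n\|W^1\|_F^2+\sum_{\ell=2}^L\|W^\ell\|_F^2+\|a\|^2 .$$
The gradient of $f$ for this norm is
$$G(\theta,x)=\Big(g^1x^\top,\ \tfrac1ng^2(h^1)^\top,\ \dots,\ \tfrac1ng^L(h^{L-1})^\top,\ h^L\Big). \tag{1}$$
At initialization all entries are independent. Those of $W^1$ and $a$ are $\mathcal N(0,1)$, and the others are $\mathcal N(0,1/n)$. Gradient descent in $\mathcal H$ is then the maximal-update parametrization of Yang and Hu (2021), in which updates and changes of features have norm of order one.

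**Definition 2.1 (Task).** Fix $T\ge1$ and $\eta>0$. A task is a sequence $(P_t,r_t)_{0\le t<T}$. Each $P_t$ is a distribution of examples $(x,y)$ with $|x|\le1$. Each function $r_t(\cdot,y)$ is $\eta$-Lipschitz and bounded by $\eta$. Training is the recursion
$$\theta_{t+1}=\theta_t+\mathbb E_{P_t}\big[r_t(f(\theta_t,x),y)\,G(\theta_t,x)\big],\qquad \Delta_t=\theta_t-\theta_0. \tag{2}$$

Here $r_t$ is minus the step size times the derivative of the loss, for instance the logistic or Huber loss. The distribution $P_t$ may be a minibatch, a training set or a population.

**Definition 2.2 (Transfer error).** A family $O=(O_1,\dots,O_L)$ of $n\times n$ matrices acts by
$$O\cdot\theta=(O_1W^1,\ O_2W^2O_1^\top,\ \dots,\ O_LW^LO_{L-1}^\top,\ O_La).$$
Its transfer error on a task is $\max_{t\le T}\|O\cdot\Delta_t^A-\Delta_t^B\|$.

We call any orthogonal matrix a rotation. The action is applied only to updates, so it need not preserve the function of a network.

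**Preliminaries.** Throughout, $\delta\in(0,1)$ is a failure probability. The constants $C,c>0$ depend only on $L,T,\eta,\sigma,\delta$ and may change from line to line.

In an orthonormal basis of $\mathcal H$ we have $\theta_0\sim\mathcal N(0,I/n)$. Every $\Lambda$-Lipschitz function $F:\mathcal H\to\mathbb R$ therefore satisfies
$$\operatorname{Var}F\le\Lambda^2/n,\qquad \mathbb P(|F-\mathbb EF|>s)\le2e^{-ns^2/(2\Lambda^2)}. \tag{3}$$
We also use that the extreme singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, are 1-Lipschitz and have means in $[\sqrt p-\sqrt q,\sqrt p+\sqrt q]$. See Boucheron et al. (2013) and Davidson and Szarek (2001).

## 3 GENERAL STRATEGY

We match the forward and backward vectors from which the updates (1) are built. The first obstacle is that the product $\sigma'(z)\odot v$ is not Lipschitz uniformly in $n$.

### 3.1 Probes

Fix a subspace $\mathcal X\subseteq\mathbb R^d$ of dimension at most $n$, an integer $m$, and $\lambda\ge1$. Define the closed convex set
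$$\mathcal C=\{\theta:\ \|W^1x\|\le3|x|\text{ on }\mathcal X,\ \ \|W^\ell\|_{\rm op}\le3\text{ for }\ell\ge2,\ \ \|a\|\le3\}.$$
It contains $\theta_0$ with probability at least $1-Ce^{-n/2}$.

A *probe* $\tau$ is a list of inputs $x_{t,b}$ in the unit ball of $\mathcal X$ and coefficients $r_{t,b}\in[-\eta,\eta]$, for $t<T$ and $b\le m$. Its run starts at the projection $\tilde\theta_0$ of $\theta_0$ onto $\mathcal C$ and follows
$$\tilde\theta_{t+1}=\tilde\theta_t+\frac1m\sum_{b=1}^mr_{t,b}\,\tilde G_t(x_{t,b}).$$
The vector $\tilde G_t$ is computed by (1) at $\tilde\theta_t$, except that the backward pass uses
$$\tilde g_t^\ell=\sigma'(\tilde z_t^\ell)\odot[\tilde v_t^\ell]_M,\qquad M=M_{t,\ell}=\lambda^{2^{tL+L-\ell}} .$$
Here $[\cdot]_M$ clips each coordinate to $[-M,M]$. We write $\tilde f_t(x)=f(\tilde\theta_t,x)$.

The *probe vectors* of layer $\ell$ are the functions $\theta_0\mapsto\tilde h_t^\ell(x)$ and $\theta_0\mapsto\tilde g_t^\ell(x)$. They range over all probes, all $t<T$, and all test inputs $x$ in the unit ball of $\mathcal X$. The distance between two pairs $(\tau,x)$ is the largest distance between corresponding inputs or coefficients.

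> **Lemma 3.1.** For $\lambda\ge C$, the following hold with $\Lambda=C\lambda^{2^{LT}}$.
>
> (a) The vectors $\tilde h_t^\ell,\tilde g_t^\ell,\tilde v_t^\ell$ have norm at most $C$. They and $\tilde f_t$ are $\Lambda$-Lipschitz in $\theta_0$ and in $(\tau,x)$.
>
> (b) Each coordinate of a probe vector has fourth moment at most $\Lambda^4$.
>
> (c) $\mathbb E\|\tilde v_t^\ell-[\tilde v_t^\ell]_M\|^2\le\Lambda^2e^{-c\lambda^2}$.

### 3.2 From tasks to probes

Consider a task and a sample $S=(x_{t,b},y_{t,b})_{t<T,b\le m}$ with inputs in $\mathcal X$. Define a probe $\tau(S)$, recursively in $t$, by
$$r_{t,b}=r_t\big(\mathbb E_{\theta_0}\tilde f_t(x_{t,b}),\,y_{t,b}\big).$$
For a given $S$, this probe is the same for both networks. We use two error terms.

- The *sampling error* $\gamma$ is the maximum over $t$ of the distance between the expectation in (2) and its average over $(x_{t,b},y_{t,b})_{b\le m}$. Both are evaluated at the true iterate $\theta_t$.
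- The *probe error* $\kappa$ is the maximum of $\|\tilde v_t^\ell-[\tilde v_t^\ell]_M\|$ and $|\tilde f_t-\mathbb E\tilde f_t|$ over all $t,\ell$ and the inputs $x_{t,b}$.

Call $\theta_0$ *moderate* for the task if $\|a\|\le3$, $\|W^\ell\|_{\rm op}\le3$ for $\ell\ge2$, and $\mathbb E_{P_t}\|W^1x\|^2\le9$ for all $t$.

> **Lemma 3.2.** Let $\theta_0$ be moderate.
>
> (a) If the examples $(x_{t,b},y_{t,b})\sim P_t$ are drawn independently, then $\mathbb E_S\gamma^2\le C/m$.
>
> (b) For any $S$, if $\theta_0\in\mathcal C$, the run of $\tau(S)$ satisfies $\max_{t\le T}\|\theta_t-\tilde\theta_t\|\le C\Lambda^T(\gamma+\kappa)$.

### 3.3 Aligning finitely many vectors

For a probe vector $u$, write $u^A=u(\theta_0^A)$ and $u^B=u(\theta_0^B)$.

> **Lemma 3.3.** Fix probe vectors $u_1,\dots,u_N$ of one layer, with $N\le n$. Let $\operatorname{cost}(O)=\sum_j\|Ou_j^A-u_j^B\|^2$.
>
> (a) Over rotations, $\mathbb E\min_O\operatorname{cost}(O)\le3\Lambda^2N^{3/2}n^{-1/2}$.
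>
> (b) Over permutations, $\mathbb E\min_O\operatorname{cost}(O)\le15\Lambda^2N\,n^{-1/(6N+9)}$.

**Discussion.** A good rotation exists when two $N\times N$ Gram matrices are close, which requires a width polynomial in $N$. A good permutation needs two empirical measures on $\mathbb R^N$ to be close, which in general requires a width exponential in $N$. Trained neurons are dependent, so we use the variance bound in (3) in place of independence, as Bobkov and Götze (2010) do in dimension one. The three lemmas are proved in Appendix A.

## 4 TRANSFER FOR A SINGLE TASK

From now on $k_\varepsilon=\varepsilon^{-2}\log^{C_0}(1/\varepsilon)$ and $\varepsilon\le\varepsilon_0$, for suitable constants $C_0,\varepsilon_0$ depending only on $L,T,\eta,\sigma,\delta$.

> **Theorem 4.1.** Under Assumption 1, fix any input dimension and any task. Each of the following holds with probability at least $1-\delta$ over the two initializations.
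>
> (a) If $n\ge k_\varepsilon^3$, some family of rotations has transfer error at most $\varepsilon$.
>
> (b) If $n\ge\exp(k_\varepsilon)$, some family of permutations has transfer error at most $\varepsilon$.

**Discussion.** In part (b), one family of permutations matches every increment $\theta_{t+1}-\theta_t$ within $2\varepsilon$. This is Chijiwa's hypothesis for our model. The initial weights themselves need not be close after the permutation. The proof is in Appendix B.1.

## 5 TRANSFER FOR ALL TASKS AT ONCE

### 5.1 Polynomially many probes span all probes

Take $\mathcal X=\mathbb R^d$. A net of all probes has size exponential in $d$, which is too large for our purpose. Their approximate linear dimension is much smaller.

> **Lemma 5.1.** Fix $\varepsilon$, $m$ and $\lambda\ge C$, and let $d$ be large enough in terms of them. For every $n\ge d$ and every layer, there are $N\le d^{C\Lambda^2/\varepsilon^2}$ probe vectors $u_1,\dots,u_N$ with the following property. Every probe vector $u$ of that layer has deterministic coefficients $w\in\mathbb R^N$ such that
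> $$|w|\le3,\qquad \mathbb E\Big\|u-\sum_jw_ju_j\Big\|^2\le\varepsilon^2 .$$

The coefficients do not depend on the initialization. A linear map that sends each $u_j^A$ near $u_j^B$ should therefore send $u^A$ near $u^B$.

### 5.2 Showing task-independent transfer

> **Theorem 5.2.** Under Assumption 1, there is $d_0=d_0(\varepsilon,L,T,\eta,\sigma,\delta)$ such that the following holds for $d\ge d_0$. There are maps $O_1,\dots,O_L$, depending only on the two initializations, such that with probability at least $1-\delta$,
> $$\sup_{\text{tasks}}\ \max_{t\le T}\|O\cdot\Delta_t^A-\Delta_t^B\|\le\varepsilon .$$
> The maps can be rotations if $n\ge d^{k_\varepsilon}$, and permutations if $n\ge\exp(d^{k_\varepsilon})$. On the same event, for every task, every $t\le T$ and every $|x|\le1$,
> $$|f(\theta_0^B+O\cdot\Delta_t^A,x)-f(\theta_t^B,x)|\le C\varepsilon .$$

**Discussion.** The maps are obtained by running the fixed probes of Lemma 5.1 on both networks and solving one Procrustes or assignment problem per layer. No task data is used, and the task may be chosen after seeing both networks. Dimensions $d<d_0$ reduce to $d_0$ by padding inputs with zeros. The proofs are in Appendices B.2 and B.3.

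**Remark.** A task may begin with a pretraining phase shared by the two networks and end with arbitrary fine-tuning. Subtracting the estimates at two times shows that $O$ transfers every resulting task vector within $2\varepsilon$.

### 5.3 Tightness of the width bounds

> **Theorem 5.3.** Let $L\ge2$, and let $\sigma$ satisfy Assumption 1 with $\sigma'$ nonconstant. There are numbers $\beta_k>0$, $k\ge1$, depending only on $\sigma$ and $L$, for which the following hold.
>
> (a) Fix $k$ and $\varepsilon$ with $\varepsilon^2<\eta^2\beta_k/5$, and let $d\to\infty$. With probability tending to one, every family of maps has transfer error above $\varepsilon$ on some task. This holds for arbitrary matrices if $d\le n\le d^{k/3}$, and for permutations if $d\le n\le\exp(d^{k/2^{L+4}})$.
>
> (b) Let $\varepsilon\to0$, with $d\ge C\varepsilon^{-2}$ and $\varepsilon^{-C}\le n\le\exp(c\varepsilon^{-2})$. There is a deterministic task on which, with probability tending to one, every family of permutations has transfer error above $\varepsilon$.
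>
> (c) If $\sigma'(z)=\sum_{j\ge1}j^{-2}2^{-j}\sin(2^jz)$, then $\beta_k\ge c/(k\log^4k)$ for all large $k$.

**Discussion.** For every non-affine activation in our class, both exponents in Theorem 5.2 must diverge as $\varepsilon\to0$. Taking $k=2^{L+4}$ gives a fixed accuracy that rotations reach at polynomial width and that permutations miss at all widths between $d$ and $e^d$.

For the activation in (c), part (a) applies with $k$ of order $\varepsilon^{-2}/\log^4(1/\varepsilon)$. This matches both bounds of Theorem 5.2 up to the logarithmic factors in $k_\varepsilon$. Part (b) does the same for Theorem 4.1(b), for every non-affine activation in the class. All these lower bounds use a single training step. They are proved in Appendix C.

## 6 DISCUSSION

Wide, independently initialized networks learn approximately the same updates, up to a change of coordinates that can be fixed before any task is known. The necessary width is exponentially larger when that change must be a permutation.

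The results have several limits. Depth and the number of steps are fixed, and $C_0$ grows exponentially with $LT$, so the widths are not practical estimates. The two networks have the same architecture and train on the same sequence of distributions. ReLU and adaptive optimizers are not covered. The single-task bound for rotations is not claimed to be tight, and analytic activations may admit smaller task-independent exponents than the worst case.

## References

S. Ainsworth, J. Hayase, and S. Srinivasa. Git re-basin: Merging models modulo permutation symmetries. *ICLR*, 2023.

S. Bobkov and F. Götze. Concentration of empirical distribution functions with applications to non-i.i.d. models. *Bernoulli*, 2010.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. Chijiwa. Transferring learning trajectories of neural networks. *ICLR*, 2024. arXiv:2305.14122.

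A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

D. Ferbach, B. Goujaud, G. Gidel, and A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*, 2024.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

F. Guth, B. Ménard, G. Rochette, and S. Mallat. A rainbow in deep network black boxes. *JMLR*, 2024.

G. Ilharco et al. Editing models with task arithmetic. *ICLR*, 2023.

R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 1970.

F. Rinaldi et al. Update your transformer to the latest release: Re-basin of task vectors. *ICML*, 2025.

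F. Rinaldi, A. Panariello, G. Salici, A. Porrello, and S. Calderara. Transporting task vectors across different architectures without training. arXiv:2602.12952, 2026.

I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 1942.

S. P. Singh and M. Jaggi. Model fusion via optimal transport. *NeurIPS*, 2020.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

G. Yang and E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

## A PROOFS FOR THE GENERAL STRATEGY

### A.1 Proof of Lemma 3.1

**Norms.** Clipping does not increase norms. Bounds on the operator norms of the weights at time $t$ therefore bound all forward and backward vectors, and hence $\|\tilde\theta_{t+1}-\tilde\theta_t\|$. The norm of $\mathcal H$ dominates the norms defining $\mathcal C$. Induction from $\tilde\theta_0\in\mathcal C$ gives bounds independent of $\lambda$ and $m$.

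**Lipschitz constants.** The projection onto $\mathcal C$ is 1-Lipschitz. Apart from the clipped products, the run consists of sums, batch averages, applications of $\sigma$, and bilinear operations on bounded factors. For example,
$$\|Wh-W'h'\|\le\|W\|_{\rm op}\|h-h'\|+\|W-W'\|_F\|h'\| .$$
Each of these operations multiplies Lipschitz constants by at most $C$. A clipped product multiplies them by at most $CM$, since
$$\|\sigma'(z)\odot[v]_M-\sigma'(z')\odot[v']_M\|\le C\|v-v'\|+CM\|z-z'\| .$$

Every chain of operations has length at most $C$ and meets each clipping threshold at most once. Put $j=tL+L-\ell$. A chain leading to $\tilde v_t^\ell$ meets only the thresholds $\lambda^{2^i}$ with $i<j$. The Lipschitz constant of $\tilde v_t^\ell$ is therefore at most
$$\Lambda_v=C\lambda^{2^j-1}=CM_{t,\ell}/\lambda .$$
The product of all thresholds is at most $\lambda^{2^{LT}}$, which proves (a).

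**Coordinates.** Permutations of neurons preserve $\mathcal C$ and the law of $\theta_0$, and they commute with the run. The coordinates of any vector $u$ in (a) thus have the same law, so $\mathbb Eu_i^2=\mathbb E\|u\|^2\le C$.

If $u$ is $\Lambda_u$-Lipschitz, then $u_i$ is $\sqrt n\Lambda_u$-Lipschitz. By (3),
$$\mathbb P(|u_i-\mathbb Eu_i|>s)\le2e^{-s^2/(2\Lambda_u^2)} .$$
This gives (b), after enlarging the constant in $\Lambda$. For $u=\tilde v_t^\ell$ and $\lambda\ge C$ we have $|\mathbb Eu_i|\le M/2$. Hence
$$\mathbb E(|u_i|-M)_+^2\le\int_0^\infty4s\,e^{-(s+M/2)^2/(2\Lambda_v^2)}ds\le4\Lambda_v^2e^{-M^2/(8\Lambda_v^2)} .$$
Since $M/\Lambda_v\ge c\lambda$, this proves (c). ∎

### A.2 Proof of Lemma 3.2

If $\|\Delta_t\|\le C$, then $\|G(\theta_t,x)\|\le C(1+\|W_0^1x\|)$. Since $\theta_0$ is moderate, induction gives $\|\Delta_t\|\le C$ and $\mathbb E_{P_t}\|G(\theta_t,x)\|^2\le C$ at every step. The true iterates do not depend on $S$. Part (a) follows from the variance formula for an average in a Hilbert space, as in Maurey's sampling argument.

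For (b), put $e_t=\|\theta_t-\tilde\theta_t\|$, so that $e_0=0$. At an input $x_{t,b}$, all vectors of both runs are bounded. The two forward passes and outputs differ by at most $Ce_t$. The two coefficients therefore differ by at most $\eta(Ce_t+\kappa)$.

For the backward passes, write
$$g-\tilde g=\sigma'(z)\odot(v-[\tilde v]_M)+(\sigma'(z)-\sigma'(\tilde z))\odot[\tilde v]_M .$$
Thus $\|g-\tilde g\|\le C(\|v-\tilde v\|+\kappa+\Lambda e_t)$. Descending through the layers gives $\|G-\tilde G_t\|\le C(\Lambda e_t+\kappa)$. Hence $e_{t+1}\le C\Lambda e_t+C\kappa+\gamma$, and iteration proves (b). ∎

### A.3 Proof of Lemma 3.3

We may assume $\|u_j\|\le\Lambda$.

**Rotations.** Let $U_A$ have columns $u_j^A/\sqrt n$, and put $H_A=U_A^\top U_A$. Write $U_A=Q_AH_A^{1/2}$, where $Q_A$ has orthonormal columns, and do the same for $B$. Choose a rotation with $OQ_A=Q_B$. The inequality of Powers and Størmer (1970) gives
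$$\operatorname{cost}(O)=\|H_A^{1/2}-H_B^{1/2}\|_F^2\le\operatorname{tr}|H_A-H_B|\le\sqrt N\|H_A-H_B\|_F .$$
Each entry of $H_A$ is $2\Lambda^2$-Lipschitz. By (3), $\mathbb E\|H_A-H_B\|_F^2\le8N^2\Lambda^4/n$. This proves (a).

**Permutations.** Associate to neuron $i$ the point $\phi_i=(u_{1,i},\dots,u_{N,i})\in\mathbb R^N$, and put $R=\Lambda\sqrt N$. By Lemma 3.1,
$$\mathbb E|\phi_i|^4\le R^4,\qquad \frac1n\sum_i|\phi_i(\theta)-\phi_i(\theta')|^2\le R^2\|\theta-\theta'\|^2 .$$
Define $s>0$ by $n=(3/s^2)^{2N+3}$. If $s>1$, the identity permutation has expected cost at most $4R^2$, which suffices. Assume $s\le1$.

Project all points onto the ball of radius $R/s$. Each point moves by at most $Rs$ in expectation. Let $\nu_A,\nu_B$ be the empirical measures of the projected points. Take an $Rs$-net $y_1,\dots,y_J$ of the ball, with $J\le(3/s^2)^N$, and define
$$\psi_j(y)=\min\Big\{1,\Big(2-\frac{|y-y_j|}{Rs}\Big)_+\Big\},\qquad \chi_j=\max_{i\le j}\psi_i-\max_{i<j}\psi_i ,$$
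where an empty maximum is zero. The $\chi_j$ form a partition of unity on the ball. Each is $2/(Rs)$-Lipschitz and supported within $2Rs$ of $y_j$.

Thus $\nu_A(\chi_j)$ is a $2/s$-Lipschitz function of $\theta_0^A$. By (3),
$$\mathbb E|\nu_A(\chi_j)-\nu_B(\chi_j)|\le\frac3{s\sqrt n}.$$

Every 1-Lipschitz $F$ with $F(0)=0$ is within $2Rs$ of $\sum_jF(y_j)\chi_j$ on the ball, and $|F(y_j)|\le R/s$. Let $\mathcal W_1$ be the Wasserstein distance between the unprojected empirical measures. Kantorovich duality gives
$$\mathbb E\mathcal W_1\le2Rs+4Rs+\frac Rs\cdot\frac{3J}{s\sqrt n}\le7Rs .$$
By Birkhoff's theorem, a permutation attains $\mathcal W_1$. The average fourth power of its displacements has mean at most $16R^4$. By Hölder's inequality, its expected cost is at most
$$(7Rs)^{2/3}(16R^4)^{1/3}\le15R^2n^{-1/(6N+9)} .\qquad∎$$

## B PROOFS OF THE UPPER BOUNDS

For both theorems we take
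$$\lambda=\log(1/\varepsilon),\qquad m=\lceil\Lambda^{2T}\varepsilon^{-2}\rceil .$$
Then $\Lambda$ is polylogarithmic in $1/\varepsilon$, while $e^{-c\lambda^2}$ decays faster than every power of $\varepsilon$. It suffices to obtain error $C\varepsilon$, since we can then rescale $\varepsilon$ and enlarge $C_0$.

Suppose that both initializations are moderate and lie in $\mathcal C$, and that a sample $S$ gives $\gamma,\kappa\le C/\sqrt m$ for both. By Lemma 3.2, each true run is within $C\varepsilon$ of its run on $\tau(S)$. The two probe runs share their inputs and coefficients. Expanding the products in (1), we obtain for any rotations $O$ that
$$\max_{t\le T}\|O\cdot\Delta_t^A-\Delta_t^B\|^2\le C\varepsilon^2+\frac Cm\sum_{\ell=1}^L\sum_{u\in\mathcal U_\ell}\|O_\ell u^A-u^B\|^2. \tag{4}$$
Here $\mathcal U_\ell$ lists the $2mT$ probe vectors $\tilde h_t^\ell(x_{t,b})$ and $\tilde g_t^\ell(x_{t,b})$.

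### B.1 Proof of Theorem 4.1

Draw $S$ as in Lemma 3.2(a), independently of the networks. Let $\mathcal X$ be the span of its inputs. In both parts of the theorem $n\ge Cm^3$, so $\dim\mathcal X\le mT\le n$.

The function $(\mathbb E_{P_t}\|W^1x\|^2)^{1/2}$ is 1-Lipschitz with mean at most one. Both initializations are therefore moderate and in $\mathcal C$, except with probability $Ce^{-n/2}$. By Lemma 3.2(a) and Markov's inequality, $\gamma\le C/\sqrt m$ for both, except with further probability $\delta/4$.

Now condition on $S$. Each of the $Cm$ quantities defining $\kappa$ has second moment at most $\Lambda^2(e^{-c\lambda^2}+1/n)$. Thus
$$\mathbb P(\kappa>m^{-1/2})\le Cm^2\Lambda^2(e^{-c\lambda^2}+1/n),$$
which tends to zero with $\varepsilon$.

Apply Lemma 3.3 to each $\mathcal U_\ell$, with $N=2mT$. Except with probability $\delta/4$, all $L$ optimal costs are at most $m\varepsilon^2$. For rotations this requires only $n\ge Cm^3$. For permutations it requires only $\log n\ge Cm\log(1/\varepsilon)$.

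By (4), the transfer error is at most $C\varepsilon$, with total failure probability at most $\delta$ for small $\varepsilon$. The existence of such maps is an event that does not involve $S$, so the theorem follows. ∎

### B.2 Proof of Lemma 5.1

Probe vectors belong to the Hilbert space $\mathcal E$ of $\mathbb R^n$-valued functions of $\theta_0$, with $\|u\|_{\mathcal E}^2=\mathbb E\|u\|^2$. Put $e=\varepsilon/3$.

**Step 1: symmetry.** Rotating all inputs of a probe, including the test input, by $R\in O(d)$ has the same effect on its vectors as replacing $W^1$ by $W^1R$. This replacement is an isometry of $\mathcal H$ that preserves $\mathcal C$ and the law of $\theta_0$. It therefore induces a unitary operator $U_R$ on $\mathcal E$.

**Step 2: an approximating subspace.** Let $p=mT+1\le d$. Every pair $(\tau,x)$ is the image of a pair with inputs in $\mathbb R^p$ under a $d\times p$ matrix $Q$ with orthonormal columns. Take an $e/(3\Lambda)$-net of the pairs with inputs in $\mathbb R^p$. Its size does not depend on $d$ or $n$.

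Fix an element of this net, a time $t$, and one of the types $h,g$. For a matrix $Z\in\mathbb R^{d\times p}$, apply $Z$ to the inputs and project each of them onto the unit ball. Let $F(Z)\in\mathcal E$ be the resulting probe vector. Then
$$\|F(Z)-F(Z')\|_{\mathcal E}\le\Lambda\|Z-Z'\|_{\rm op},\qquad F(RZ)=U_RF(Z).$$

Give $Z$ independent $\mathcal N(0,1/d)$ entries, so that $\mathbb E\|Z\|_{\rm op}^2\le5$. Let $F_j$ be the component of $F$ of Hermite degree $j$. For a $\rho$-correlated copy $Z'$ of $Z$,
$$2\sum_j(1-\rho^j)\,\mathbb E\|F_j(Z)\|_{\mathcal E}^2=\mathbb E\|F(Z)-F(Z')\|_{\mathcal E}^2\le10\Lambda^2(1-\rho).$$
Letting $\rho\uparrow1$ gives $\sum_jj\,\mathbb E\|F_j(Z)\|_{\mathcal E}^2\le5\Lambda^2$.

Set $k=\lceil45\Lambda^2/e^2\rceil$ and
$$V=\{\mathbb E_Z[q(Z)F(Z)]:\ q\text{ a polynomial of degree at most }k\}.$$
Then $\dim V\le(dp+1)^k$. The components $F_0,\dots,F_k$ take values in $V$, so $\mathbb E\operatorname{dist}(F(Z),V)\le e/3$.

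The space $V$ is invariant under $U_R$, because
$$U_R\,\mathbb E[q(Z)F(Z)]=\mathbb E[q(R^\top Z)F(Z)].$$
Hence $\operatorname{dist}(F(Q),V)$ is the same for every $Q$ with orthonormal columns. Evaluate it at the polar factor $Q$ of $Z$, which satisfies $\mathbb E\|Z-Q\|_{\rm op}\le C\sqrt{p/d}$. For large $d$, this common distance is at most $2e/3$.

Add the spaces $V$ over the net, the times and the two types. Every probe vector of the layer is within $e$ of the sum. For large $d$, its dimension $D$ is at most $d^{k+1}$.

**Step 3: choosing the probes.** We use the determinant argument familiar from kernel bandits (Srinivas et al., 2010). Given $u_1,\dots,u_N$, append a probe vector $u$ whenever one satisfies
$$\min_w\Big\{\Big\|u-\sum_jw_ju_j\Big\|_{\mathcal E}^2+e^2|w|^2\Big\}>9e^2 .$$
Let $H$ be the Gram matrix of the list in $\mathcal E$. By the Schur complement formula, each addition multiplies $\det(I+H/e^2)$ by more than 10.

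By Step 2, $H=H'+H''$ with both terms positive semidefinite, $\operatorname{rank}H'\le D$, $\operatorname{tr}H'\le CN$ and $\operatorname{tr}H''\le Ne^2$. Therefore
$$N\log10\le\log\det(I+H/e^2)\le D\log\Big(1+\frac{CN}{De^2}\Big)+N\le\frac{\sqrt{CND}}e+N .$$
The process stops with $N\le CD/e^2$. At that point every probe vector has coefficients with $|w|\le3$ and residual at most $3e=\varepsilon$. ∎

### B.3 Proof of Theorem 5.2

Consider the inner products of two probe vectors of a layer, the outputs $\tilde f_t(x)$, and the clipping errors. These scalars are $C\Lambda$-Lipschitz in $\theta_0$ and in the pairs $(\tau,x)$ involved. The pairs have a $1/n$-net of size $\exp(Cmd\log n)$.

By (3) and a union bound, the following holds with probability at least $1-C/n$. Both initializations lie in $\mathcal C$, and for both networks all these scalars are within
$$\omega=C\Lambda\sqrt{md\log n/n}$$
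of their means.

Let $k'=C\Lambda^2/\varepsilon^2$ be the exponent in Lemma 5.1. We may assume $1\le N\le d^{k'}$. For $n\ge d^{4k'+2}$ and large $d$, we have $16N\omega\le\varepsilon^2$. By Lemma 3.1(c), we also have $\kappa\le m^{-1/2}$ for every probe.

Let $u$ be any probe vector, with coefficients $w$. Expanding the square into inner products gives
$$\Big\|u^A-\sum_jw_ju_j^A\Big\|^2\le\varepsilon^2+(1+3\sqrt N)^2\omega\le2\varepsilon^2 .$$
The same bound holds for $B$.

In each layer, let $O_\ell$ minimize the cost of $u_1,\dots,u_N$. By Lemma 3.3, for large $d$ all these costs are at most $\varepsilon^2$, except with probability $\delta/2$. This holds for rotations when $n\ge d^{4k'+2}$, and for permutations when $n\ge\exp(d^{k'+1})$. Every probe vector of layer $\ell$ then satisfies
$$\|O_\ell u^A-u^B\|\le2\sqrt2\,\varepsilon+|w|\sqrt{\operatorname{cost}(O_\ell)}\le6\varepsilon. \tag{5}$$

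Fix initializations in this event, and take any task. They are moderate, since they lie in $\mathcal C$ and $\mathcal X=\mathbb R^d$. Applying Lemma 3.2(a) to the sum of their squared sampling errors gives one sample with $\gamma\le C/\sqrt m$ for both. Equations (4) and (5) bound the transfer error by $C\varepsilon$.

Finally, $f(\cdot,x)$ is $C$-Lipschitz within any fixed distance of $\mathcal C$, uniformly over $|x|\le1$. This gives the bound on predictions. ∎

## C PROOF OF THE LOWER BOUNDS

In this appendix inputs have unit length, and $g(x)$ denotes $g^1(x)$ at initialization.

### C.1 The covariance of a first-layer neuron

Set $q_0(\rho)=\rho$. For $\ell\ge1$, let $(\zeta,\zeta')$ be centered Gaussian with variances $q_{\ell-1}(1)$ and covariance $q_{\ell-1}(\rho)$. Define
$$q_\ell(\rho)=\mathbb E\,\sigma(\zeta)\sigma(\zeta'),\qquad K_\ell(\rho)=\mathbb E\,\sigma'(\zeta)\sigma'(\zeta'),\qquad K=K_2\cdots K_L .$$
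By Hermite expansion, these are power series with nonnegative coefficients (Daniely et al., 2016). They are positive at $\rho=1$. Let $K_{\ge k}$ be the part of $K$ of degree at least $k$, and put
$$\beta_k=K_1(1)\,K_{\ge k}(1).$$
Since $\sigma'$ is bounded and nonconstant, it has infinitely many nonzero Hermite coefficients at any positive variance. Also $q_1$ is nonconstant. Hence $K_2$ is not a polynomial, and every $\beta_k$ is positive.

> **Lemma C.1.** Let $\alpha=2^{-L-1}$. Fix a neuron $i$, and put $\xi(x)=\sigma'(z_i^1(x))$. Given $W^1,\dots,W^L$, the process $g_i$ is centered Gaussian with a covariance $\Sigma$ satisfying
> $$\mathbb E\,|\Sigma(x,x')-\xi(x)\xi(x')K(x^\top x')|^2\le Cn^{-\alpha}$$
> for all $d$ and all unit vectors $x,x'$.

*Proof.* Set $y^1=\sqrt n\,e_i$ and $y^\ell=\sigma'(z^\ell)\odot W^\ell y^{\ell-1}$. Then $g_i=\xi\,a^\top y^L/\sqrt n$. This is conditionally Gaussian, with
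$$\Sigma(x,x')=\xi(x)\xi(x')\langle y^L(x),y^L(x')\rangle .$$

Let $\Gamma_\ell$ be the Gram matrix of $h^\ell(x),h^\ell(x'),y^\ell(x),y^\ell(x')$. Given the earlier layers, for $\ell\ge2$ it is an average of $n$ independent copies of $\psi\psi^\top$, where
$$\psi=(\sigma(z),\sigma(z'),\sigma'(z)y,\sigma'(z')y'),\qquad(z,z',y,y')\sim\mathcal N(0,\Gamma_{\ell-1}).$$
Write $\mathcal M(\Gamma_{\ell-1})$ for its conditional mean. The function $\psi\psi^\top$ has polynomially growing local Lipschitz constants, and the matrix square root is $\frac12$-Hölder. Thus $\mathcal M$ is $\frac12$-Hölder on bounded sets, and on such sets the conditional variance is at most $C/n$.

Let $\bar\Gamma_1$ be block diagonal, with first block given by $q_1$ and second block all ones. Set $\bar\Gamma_\ell=\mathcal M(\bar\Gamma_{\ell-1})$. These matrices remain block diagonal, and the $(3,4)$ entry of $\bar\Gamma_L$ is $K(x^\top x')$.

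We have $\mathbb E\|\Gamma_1-\bar\Gamma_1\|_F\le Cn^{-1/2}$. Split according to whether the error at the previous layer exceeds one. Induction and Jensen's inequality then give
$$\mathbb E\min\{1,\|\Gamma_\ell-\bar\Gamma_\ell\|_F\}\le Cn^{-2^{-\ell}} .$$
Let $Y$ be the error in the $(3,4)$ entry of $\Gamma_L$. Since $\|y^L\|\le C\prod_{\ell\ge2}\|W^\ell\|_{\rm op}$, we have $\mathbb EY^4\le C$. Hence
$$\mathbb EY^2\le\mathbb E\min\{1,|Y|\}+C\,\mathbb P(|Y|>1)^{1/2}\le Cn^{-\alpha}.\qquad∎$$

We will also use that the uniform measure $\mu$ on the sphere satisfies
$$\int|x^\top x'|^k\,d\mu(x')\le\Big(\frac{(2k-1)!!}{d^k}\Big)^{1/2}\le(k/d)^{k/2}. \tag{6}$$

### C.2 Linear maps

The next argument counts dimensions, as do the lower bounds for random features of Ghorbani et al. (2021).

> **Lemma C.2.** Fix $k$, and let $\mu$ be uniform on the sphere. If $d\to\infty$ and $d\le n\le d^{k/3}$, then with probability tending to one, every matrix $O$ satisfies $\int\|Og^A-g^B\|^2d\mu\ge\beta_k/2$.

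*Proof.* Condition on $A$; all estimates are uniform in $A$. Let $P$ be the projection of $L^2(\mu)$ onto the span of $g_1^A,\dots,g_n^A$. For every $O$, the integral is at least
$$X=\frac1n\sum_i\|(I-P)g_i^B\|_{L^2(\mu)}^2 .$$

We have $\mathbb E\,g_i(x)g_i(x')=J_n(x^\top x')$ for a continuous function $J_n$ that does not depend on $d$. It is positive definite on spheres of every dimension. By Schoenberg (1942), such a function is a power series with nonnegative coefficients.

Lemma C.1 gives $J_n\to K_1K$ on $[-1,1]$. By the continuity theorem for generating functions, each coefficient converges. The sum of the coefficients, which is the value at 1, also converges. The part of $J_n$ of degree at least $k$ therefore has total mass $t_n\ge\beta_k-o(1)$.

The integral operator of this part has trace $t_n$. By (6) and Schur's test, its norm is at most $t_n(k/d)^{k/2}$. The remaining part is positive semidefinite, and $\operatorname{rank}P\le n$. Thus
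$$\mathbb EX\ge t_n\big(1-n(k/d)^{k/2}\big)\ge\beta_k-o(1).$$

To obtain concentration, define $\tilde X$ in the same way from $\tilde g_0^1$, with $\mathcal X=\mathbb R^d$ and $\lambda=\log n$. Then $\tilde X^{1/2}$ is $\Lambda$-Lipschitz, so its variance tends to zero. Moreover,
$$\mathbb E(X^{1/2}-\tilde X^{1/2})^2\le\int\mathbb E\|g-\tilde g_0^1\|^2d\mu\to0 .$$
Indeed, on $\mathcal C$ the difference is at most $C$ times the sum of the clipping errors, to which Lemma 3.1(c) applies. The complement of $\mathcal C$ has vanishing probability, and $\|g\|$ has bounded fourth moment. Hence $\operatorname{Var}X^{1/2}\to0$, and the claim follows. ∎

### C.3 Permutations

> **Lemma C.3.** Fix $k$. There is $c_k>0$ with the following property. Let $\mu$ be a probability measure on the sphere such that $\int|x^\top x'|^kd\mu(x')\le1/D$ for every $x$ in its support. If $D\to\infty$ and $D^{2/\alpha}\le n\le e^{c_kD}$, then with probability tending to one, every permutation $O$ satisfies $\int\|Og^A-g^B\|^2d\mu\ge\beta_k/5$.

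*Proof.* Fix a neuron $i$ of $B$, and write $\beta=\beta_k$. View its conditional covariance $\Sigma$ as an operator on $L^2(\mu)$. Let $\Sigma_*$ and $\Sigma'$ have the kernels
$$\xi(x)\xi(x')K(x^\top x')\qquad\text{and}\qquad\xi(x)\xi(x')K_{\ge k}(x^\top x').$$
Then $\Sigma_*\succeq\Sigma'\succeq0$, and Schur's test gives $\|\Sigma'\|_{\rm op}\le C/D$.

The covariance of $\xi(x)^2$ and $\xi(x')^2$ is at most $C|x^\top x'|$, whose average is at most $CD^{-1/k}$. Thus $\int\xi^2d\mu\to K_1(1)$ in probability. Together with Lemma C.1 and $n^\alpha\ge D^2$, this gives, in probability,
$$\operatorname{tr}\Sigma'\to\beta,\qquad\operatorname{tr}\Sigma-\operatorname{tr}\Sigma_*\to0,\qquad\sqrt D\,\|\Sigma-\Sigma_*\|_{\rm HS}\to0 .$$

Let $s=c'D$, with $c'>0$ small in terms of $\beta$. Let $P$ be the spectral projection of $\Sigma$ for the eigenvalues above $1/(2s)$. With probability tending to one, $\operatorname{rank}P\le2s\operatorname{tr}\Sigma\le Cs$, and
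$$\operatorname{tr}((I-P)\Sigma)\ge\operatorname{tr}((I-P)\Sigma_*)-o(1)\ge\operatorname{tr}\Sigma'-\frac{Cs}D-o(1)\ge\frac{4\beta}5. \tag{7}$$

Condition on network $A$ and on matrices of $B$ that satisfy (7). For any fixed $\varphi\in L^2(\mu)$, Gaussian integration in an eigenbasis of $\Sigma$ gives
$$\mathbb E\exp\big(-s\|g_i^B-\varphi\|_{L^2(\mu)}^2\big)\le\det(I+2s\Sigma)^{-1/2}\le e^{-s\beta/2}.$$
The second inequality uses (7) and $\log(1+u)\ge u\log2$ on $[0,1]$. By Markov's inequality,
$$\mathbb P\big(\|g_i^B-\varphi\|_{L^2(\mu)}^2\le\beta/4\big)\le e^{-s\beta/4}.$$

Take $c_k=c'\beta/8$, and apply a union bound over $\varphi=g_1^A,\dots,g_n^A$. With probability tending to one, neuron $i$ has squared distance above $\beta/4$ from every neuron of $A$. By exchangeability, the expected fraction of neurons of $B$ without this property tends to zero. With probability tending to one that fraction is at most $1/5$, which proves the lemma. ∎

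### C.4 Proof of Theorem 5.3

All tasks below have $r_0\equiv\eta$ and $r_t\equiv0$ for $t\ge1$.

**Part (a).** If $P_0$ is supported on one unit input $x$, the first-layer update is $\eta\,g(x)x^\top$. The largest squared transfer error over these tasks is therefore at least
$$\eta^2\int\|O_1g^A-g^B\|^2d\mu,$$
where $\mu$ is uniform on the sphere. Lemma C.2 handles all matrices, including permutations, when $d\le n\le d^{k/3}$.

For larger $n$, apply Lemma C.3 with $D=d^{\alpha k/6}$. This choice is allowed by (6) for large $d$, and $D^{2/\alpha}=d^{k/3}$. The lemma covers all remaining widths, since eventually
$$c_kD\ge d^{\alpha k/8}=d^{k/2^{L+4}} .$$

**Part (b).** Let $D=\lfloor\eta^2\beta_1/(6\varepsilon^2)\rfloor$. Let the input distribution $\mu$ of $P_0$ be uniform on orthonormal vectors $x_1,\dots,x_D$. The first-layer update is $\frac\eta D\sum_bg(x_b)x_b^\top$. By orthonormality, the squared transfer error is at least
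$$\frac{\eta^2}D\int\|O_1g^A-g^B\|^2d\mu .$$
Lemma C.3 with $k=1$ bounds this below by $\eta^2\beta_1/(5D)>\varepsilon^2$.

**Part (c).** The given series for $\sigma'$ is bounded and Lipschitz. Put $q=q_1(1)$. The function $q_1(\rho)/q$ is the generating function of a nonnegative integer random variable $Y$. Since $q_1$ is nonconstant, $p=\mathbb P(Y\ge1)>0$.

For the Gaussian pair that defines $K_2$, and for $\omega,\omega'>0$,
$$\mathbb E\sin(\omega\zeta)\sin(\omega'\zeta')=e^{-q(\omega^2+\omega'^2)/2}\sinh(\omega\omega'q_1(\rho)).$$
All these series have nonnegative coefficients. Keep only the term $\omega=\omega'=2^j$. Then $K_2$ dominates, coefficient by coefficient,
$$j^{-4}4^{-j}e^{-q4^j}\sinh(4^jq_1(\rho))=j^{-4}4^{-j}\,\mathbb E\big[\rho^{Y_1+\dots+Y_N}\mathbf 1_{N\text{ odd}}\big].$$
Here $N$ is Poisson with mean $q4^j$, and the $Y_i$ are independent copies of $Y$.

The number of nonzero summands is Poisson with mean $pq4^j$. For large $j$, with probability at least $1/3$, the integer $N$ is odd and the sum is at least $pq4^j/2$. Choose the smallest $j$ with $pq4^j/2\ge k$. For large $k$ we obtain
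$$\beta_k\ge\tfrac13\,j^{-4}4^{-j}\prod_{\ell\ne2}K_\ell(1)\ge\frac c{k\log^4k}.\qquad∎$$
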